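\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{bm, amssymb, amsmath, amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sv}{\, | \,}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bd}{\bm{d}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\blam}{\bm{\lambda}}
\newcommand{\Dpred}{\mathcal{D}'}
\newcommand{\norm}[2][]{\left\Vert#2\right\Vert_{#1}}
\newcommand{\kl}[2]{D_{\mathrm{KL}}\bigl(#1 \,\big\Vert\, #2\bigr)}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{A short proof of sharp error bounds for Gaussian process prediction
from linear combinations of data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian process (GP) prediction on a region away from the data can be
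accelerated by conditioning on a few linear combinations of the measurements.
The main theorem of Arora and Geoga bounds the resulting errors in the
conditional mean, the conditional covariance, and the Kullback--Leibler
divergence. This work derives all three bounds from one mean-square estimate,
using no projection matrices, no determinants, and no formula for the compressed
conditional distribution. The argument also removes the condition number
$\kappa$ of the data covariance matrix. If their error measure is taken to bound
the interpolation error, as it is in their proof, then $\kappa$ can be replaced
by $1$. If it is the tail of the Chebyshev coefficients, as it is in their
statement, then $\kappa$ can be replaced by $4$ and by nothing smaller. The
statement as printed is therefore true whenever $\kappa \geq 4$, and it has
counterexamples at every $\kappa < 4$.
\end{abstract}

\section{Introduction} \label{sec:intro}

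Filling a large gap in a spatial dataset calls for predictions and uncertainties
at many locations at once. A standard model takes $f$ to be a mean-zero Gaussian
process with covariance function $K(\bx - \bx')$, observed at $\bx_1, \dots,
\bx_n$ with independent $\mathcal{N}(0,\tau^2)$ noise. The data vector $\by$
then has covariance $\bS = [K(\bx_i - \bx_j)]_{i,j=1}^n + \tau^2 \bm{I}$, which
we assume is invertible. Writing $\bm{c}(\bx) = [K(\bx_i - \bx)]_{i=1}^n$, the
Kriging predictor is
\begin{equation*}
  \hat{f}(\bx) = E[f(\bx) \sv \by] = \blam(\bx)^T \by,
  \qquad \blam(\bx) = \bS^{-1} \bm{c}(\bx).
\end{equation*}
The object of interest is the conditional distribution of $\bm{f} =
[f(\bx'_k)]_{k=1}^m$ for points $\bx'_k$ in a prediction region $\Dpred$.

Arora and Geoga \cite{arora2026} approximate $\bm{f} \sv \by$ by $\bm{f} \sv
\bs$, where $\bs = \bm{Q}^T \by$ and the columns of $\bm{Q}$ span the Kriging
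weights of $R$ interpolation nodes in $\Dpred$. Let $\bm{W} = V[\bm{f} \sv \by]$
be the exact conditional covariance, and let $\eps_R$ be the error of an
$R$-term expansion of the kernel, defined in Section \ref{sec:interp}. Their
main result \cite[Theorem 2]{arora2026} asserts that
\begin{align}
  \norm[\infty]{E[\bm{f} \sv \by] - E[\bm{f} \sv \bs]}
    &\leq \delta \sqrt{\by^T \bS^{-1} \by}, \label{eq:mean} \\
  \norm[2]{V[\bm{f} \sv \by] - V[\bm{f} \sv \bs]}
    &\leq m \delta^2, \label{eq:var} \\
  \kl{\bm{f} \sv \by}{\bm{f} \sv \bs}
    &\leq \frac{m \delta^2}{2} \norm[2]{\bm{W}^{-1}}
    \bigl(1 + \by^T \bS^{-1} \by\bigr), \label{eq:kl}
\end{align}
where
\begin{equation} \label{eq:delta}
  \delta^2 = \gamma \, n \, \eps_R^2 \norm[2]{\bS^{-1}}
\end{equation}
and $\gamma$ is the condition number $\kappa(\bS) = \norm[2]{\bS}
\norm[2]{\bS^{-1}}$. Here and below, (\ref{eq:kl}) presumes that $\bm{W}$ is
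invertible. Their proof, the only one we know of, first bounds the Euclidean
distance from $\blam(\bx)$ to the span of $\bm{Q}$. It then converts that bound
to the norm defined by $\bS$, obtains the covariance error from identities for
an oblique projection matrix, and estimates the closed-form Gaussian divergence
with matrix inequalities for the inverse and the log-determinant.

In this work, we interpolate the predictor $\hat{f}$ itself. Its values at the
nodes are known once $\bs$ is known, so their interpolant competes with
$E[\bm{f} \sv \bs]$, and a conditional expectation does at least as well as any
competitor in mean square. The three bounds follow from this comparison by the
Cauchy--Schwarz inequality, addition of variances, and Jensen's inequality.
Since no change of norm takes place, $\kappa(\bS)$ never appears.

One point in the original statement needs repair. The proof of
\cite[Theorem 1]{arora2026} identifies an interpolant with a truncated series,
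and the two differ because of aliasing. Granting the bound that this
identification is meant to supply, we obtain $\gamma = 1$. With the literal
definition of $\eps_R$ we obtain $\gamma = 4$, which contains the original
assertion whenever $\kappa(\bS) \geq 4$. The remaining cases cannot be proved,
because the assertion is false at every smaller condition number.

The individual tools used here are established ones. Wenger et al.\
\cite{wenger2022} write the posterior given linear combinations of the data as a
mixture of exact posteriors, split its covariance into the exact covariance and
an excess, and bound the error of the mean by that excess. The first two
conclusions of our Proposition \ref{prop:main} are versions of their
observations. Our Jensen step is a special case of the bound on the divergence
between Gaussian-smoothed distributions in \cite[Lemma 4]{neu2021}, which those
authors trace to \cite[Lemma 3.4.2]{raginsky}. Predicting from other Kriging
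predictors is the idea behind nested Kriging \cite{bachoc2017}, and Giraldi et
al.\ \cite{giraldi2017} choose data projections by minimizing a
Kullback--Leibler divergence between posteriors. The aliasing bound is classical
\cite[Chapter 4]{trefethen}. What we add is the short route from these ideas to
(\ref{eq:mean})--(\ref{eq:kl}), together with the optimal constant. None of the
cited results is assumed in the proofs.

Section \ref{sec:conditioning} states the bounds and explains the mechanism
behind them. Section \ref{sec:sharp} demonstrates that the constant is optimal,
and Section \ref{sec:discussion} closes with a brief discussion.

\section{Conditioning on Interpolated Predictions} \label{sec:conditioning}

We separate the argument into a probabilistic part, valid for any linear summary
of the data, and a deterministic part about interpolation. Conditional means are
always taken in their linear versions, so that the bounds hold for every value
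of $\by$. All proofs appear in the appendix.

\subsection{Probabilistic idea: the discarded part of the predictor}

Replacing $\by$ by $\bs$ discards the vector $\bd = E[\bm{f} \sv \by] - E[\bm{f}
\sv \bs]$. In the exact conditional distribution $\bd$ is held at its observed
value, while in the compressed one it is redrawn at random. The two
distributions differ in no other way, so it is enough to know that $\bd$ is
small in mean square.

\begin{proposition} \label{prop:main}
Let $\bs = \bm{Q}^T \by$ for any matrix $\bm{Q}$, and let $\delta \geq 0$.
Suppose that for each $k$ there is a function $h_k$ such that
\begin{equation*}
  \E \bigl( \hat{f}(\bx'_k) - h_k(\bs) \bigr)^2 \leq \delta^2.
\end{equation*}
Then (\ref{eq:mean}), (\ref{eq:var}), and (\ref{eq:kl}) hold.
\end{proposition}

The freedom to choose $h_k$ is what saves the work. The optimal predictor from
$\bs$ never has to be computed, since any good guess certifies it.

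\subsection{Interpolation error in cross-covariances} \label{sec:interp}

We now recall the setting of \cite{arora2026}. Let $T_1, T_2, \dots$ be
functions bounded by one on $\Dpred$, and suppose that
\begin{equation} \label{eq:eps}
  K(\bx_i - \bx) = \sum_{j \geq 1} \beta_{i,j} T_j(\bx)
  \quad (\bx \in \Dpred),
  \qquad
  \eps_R = \max_{1 \leq i \leq n} \sum_{j > R} |\beta_{i,j}| < \infty.
\end{equation}
Let $\tilde{\bx}_1, \dots, \tilde{\bx}_R \in \Dpred$ be nodes at which
interpolation from the span of $T_1, \dots, T_R$ is unique. Write the
interpolant of a function $g$ as $\mathcal{I} g(\bx) = \sum_l u_l(\bx)
g(\tilde{\bx}_l)$, and let $L = \sup_{\bx \in \Dpred} \sum_l |u_l(\bx)|$ be the
Lebesgue constant. The interpolation error of the cross-covariance is
\begin{equation*}
  \bm{e}(\bx) = \bm{c}(\bx) - \sum_{l=1}^R u_l(\bx) \, \bm{c}(\tilde{\bx}_l).
\end{equation*}

The principal case in \cite{arora2026}, which we call the \emph{Chebyshev
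setting}, has $\Dpred$ a box and the $T_j$ tensor products of Chebyshev
polynomials. The nodes form a tensor grid. A coordinate with $p$ nodes, rescaled
to $[-1,1]$, uses the points $\cos \theta$ with either
\begin{equation*}
  \theta = \frac{(2l-1)\pi}{2p} \quad \text{(first kind)}
  \qquad \text{or} \qquad
  \theta = \frac{(l-1)\pi}{p-1} \quad \text{(second kind, $p \geq 2$)},
\end{equation*}
for $l = 1, \dots, p$. The functions $T_1, \dots, T_R$ are the products whose
degree in each coordinate is less than the number of nodes in that coordinate.

\begin{proposition} \label{prop:alias}
For all $\bx \in \Dpred$ we have $\norm[\infty]{\bm{e}(\bx)} \leq (1 + L)
\eps_R$. In the Chebyshev setting, $\norm[\infty]{\bm{e}(\bx)} \leq 2 \eps_R$.
\end{proposition}

\subsection{Efficiency analysis with a complete basis}

Let $\bm{Q}$ be an orthonormal basis for the span of $\blam(\tilde{\bx}_1),
\dots, \blam(\tilde{\bx}_R)$, and let $\bs = \bm{Q}^T \by$. As in the proofs of
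\cite{arora2026}, this basis is treated as exact. Choosing $h_k =
\mathcal{I}\hat{f}(\bx'_k)$ in Proposition \ref{prop:main} gives the main
result.

\begin{theorem} \label{thm:main}
If $\norm[\infty]{\bm{e}(\bx'_k)} \leq \sqrt{\gamma} \, \eps_R$ for $k = 1,
\dots, m$, then (\ref{eq:mean})--(\ref{eq:kl}) hold with $\delta^2 = \gamma \, n
\, \eps_R^2 \norm[2]{\bS^{-1}}$. In particular, they hold with $\gamma = 4$ in
the Chebyshev setting and with $\gamma = (1+L)^2$ for a general basis.
\end{theorem}

The proof in \cite{arora2026} rests on the estimate $\norm[\infty]{\bm{e}(\bx)}
\leq \eps_R$. Whenever that estimate is valid, for instance if $\eps_R$ is
redefined as the uniform interpolation error, Theorem \ref{thm:main} gives
$\gamma = 1 \leq \kappa(\bS)$ and hence all of \cite[Theorem 2]{arora2026}. With
the definition (\ref{eq:eps}) in the Chebyshev setting, it gives that theorem
for $\kappa(\bS) \geq 4$ and improves $\delta^2$ by the factor $\kappa(\bS)/4$.
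This gain can be large. If all covariances between data sites are at least $c >
0$, then $\norm[2]{\bS} \geq cn$, so that $\kappa(\bS) \geq cn/(K(\bm{0}) +
\tau^2)$.

\subsection{Efficiency analysis with a truncated basis}

A different choice of $h_k$ handles a partial factorization. The next statement
is \cite[Theorem 3]{arora2026} in the form proved there, where the prediction
points are those used to build $\bm{Q}$.

\begin{corollary} \label{cor:svd}
Let $\bm{Q}$ consist of the first $r$ left singular vectors of $\bm{\Lambda} =
[\blam(\bx'_1), \dots, \blam(\bx'_m)]$. Then (\ref{eq:mean})--(\ref{eq:kl}) hold
with $\delta^2 = \norm[2]{\bS} \, \sigma_{r+1}(\bm{\Lambda})^2$. The Euclidean
error of the mean is at most $\sqrt{m}$ times the right side of (\ref{eq:mean}).
\end{corollary}

\section{Demonstration of sharpness} \label{sec:sharp}

The factor of two in Proposition \ref{prop:alias} arises because a Chebyshev
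polynomial of high degree can be constant on the nodes and still reach the
opposite value elsewhere. A cross-covariance containing such a polynomial
carries information that $\bs$ misses entirely. This section is not needed for
the proof of Theorem \ref{thm:main}. Its purpose is to show that the part of the
original statement not covered by that theorem is false.

\begin{theorem} \label{thm:sharp}
Fix $\kappa_0 \geq 1$ and $0 \leq \gamma < 4$, and take any number $R$ of
Chebyshev nodes of either kind in $\Dpred = [-1,1]$. There are a covariance
function on $\R$ that is smooth away from the origin, two data sites outside
$\Dpred$, one prediction point, and a value of $\by$ such that $\kappa(\bS) =
\kappa_0$ and all of (\ref{eq:mean})--(\ref{eq:kl}) fail for the $\delta$ in
(\ref{eq:delta}). In the same example, (\ref{eq:mean}) and (\ref{eq:var}) are
equalities when $\gamma$ is replaced by $4$.
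\end{theorem}

Taking $\gamma = \kappa_0 < 4$ contradicts the printed form of
\cite[Theorem 2]{arora2026}. More generally, the theorem shows that $4$ is the
best constant in the Chebyshev setting even if the constant is allowed to depend
on $\kappa(\bS)$.

\section{Discussion} \label{sec:discussion}

The efficiency of conditioning on $\bm{Q}^T \by$ comes down to how well the
Kriging predictor can be reconstructed from $\bm{Q}^T \by$ in mean square. The
correction for aliasing affects only a constant, so the convergence rates
claimed in \cite{arora2026} for the Chebyshev setting stand. We have not treated
their oversampled designs \cite[Theorem 4]{arora2026}. Proposition
\ref{prop:main} places no condition on the nodes, however, and any
reconstruction formula on an irregular region can serve as $h_k$.

\appendix

\section{Proofs for Section \ref{sec:conditioning}}

\begin{proof}[Proof of Proposition \ref{prop:main}]
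Let $\bd = E[\bm{f} \sv \by] - E[\bm{f} \sv \bs]$. By the tower property,
$E[f(\bx'_k) \sv \bs] = E[\hat{f}(\bx'_k) \sv \bs]$, which is the best
mean-square approximation to $\hat{f}(\bx'_k)$ by a function of $\bs$. Hence $\E
d_k^2 \leq \delta^2$. Writing $d_k = \bm{a}^T \by$, we have $\bm{a}^T \bS \bm{a}
= \E d_k^2$, so Cauchy--Schwarz gives $d_k^2 \leq \delta^2 \, \by^T \bS^{-1}
\by$. This is (\ref{eq:mean}).

Gaussian regression residuals are independent of the regressors. Thus $\bd$ is
independent of $\bs$, and $\bxi = \bm{f} - E[\bm{f} \sv \by] \sim
\mathcal{N}(\bm{0}, \bm{W})$ is independent of $\by$. Now fix the value of
$\by$, and with it $\bd$, and let $\bd'$ be a fresh draw from the marginal
distribution of $\bd$, independent of $\bxi$. After subtracting the common shift
$E[\bm{f} \sv \bs]$,
\begin{equation*}
  \bm{f} \sv \by \ \text{ is the law of } \ \bd + \bxi,
  \qquad
  \bm{f} \sv \bs \ \text{ is the law of } \ \bd' + \bxi.
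\end{equation*}
The two covariances differ by the covariance of $\bd'$, whose norm is at most
its trace $\E \norm[2]{\bd'}^2 \leq m \delta^2$. This is (\ref{eq:var}).

Finally, if $\varphi$ is the density of $\bxi$, the two laws have densities
$\varphi(\cdot - \bd)$ and $\E_{\bd'} \varphi(\cdot - \bd')$. By Jensen's
inequality, and because $\bxi$ and $\bd'$ are independent with mean zero,
\begin{align*}
  \kl{\bm{f} \sv \by}{\bm{f} \sv \bs}
  &= \E_{\bxi} \log \frac{\varphi(\bxi)}{\E_{\bd'} \varphi(\bxi + \bd - \bd')}
  \leq \E \log \frac{\varphi(\bxi)}{\varphi(\bxi + \bd - \bd')} \\
  &= \tfrac12 \, \E \, (\bd - \bd')^T \bm{W}^{-1} (\bd - \bd')
  \leq \tfrac12 \norm[2]{\bm{W}^{-1}}
  \bigl( \norm[2]{\bd}^2 + \E \norm[2]{\bd'}^2 \bigr).
\end{align*}
The terms in the last parentheses are at most $m \delta^2 \, \by^T \bS^{-1} \by$
and $m \delta^2$, which gives (\ref{eq:kl}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:alias}]
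Interpolation reproduces $T_1, \dots, T_R$, so $e_i(\bx) = \sum_{j > R}
\beta_{i,j} \bigl( T_j(\bx) - \mathcal{I} T_j(\bx) \bigr)$. The first claim
follows from $|\mathcal{I} T_j| \leq L$. For the second, it suffices to show
that $|\mathcal{I} T_j| \leq 1$.

In one coordinate, put $N = 2p$ for the first kind and $N = 2p - 2$ for the
second. On the nodes, $\cos j\theta$ is even in $j$, and increasing $j$ by $N$
multiplies it by $-1$ or by $1$ respectively. So on the nodes every Chebyshev
polynomial agrees, up to sign, with one of degree at most $N/2$. That degree is
less than $p$, except for degree $p$ in the first kind, where the polynomial
vanishes on the nodes. Taking products over coordinates, $\mathcal{I} T_j$ is
either $0$ or $\pm T_{j'}$ with $j' \leq R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Each $\blam(\tilde{\bx}_l)$ lies in the span of $\bm{Q}$, so each
$\hat{f}(\tilde{\bx}_l)$ is a function of $\bs$, and therefore so is $h_k =
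\mathcal{I} \hat{f}(\bx'_k)$. With $\bm{e} = \bm{e}(\bx'_k)$, we have
$\hat{f}(\bx'_k) - h_k = \bm{e}^T \bS^{-1} \by$, whose mean square is
\begin{equation*}
  \bm{e}^T \bS^{-1} \bm{e} \leq \gamma \, n \, \eps_R^2 \norm[2]{\bS^{-1}}.
\end{equation*}
Apply Proposition \ref{prop:main}. The particular values of $\gamma$ come from
Proposition \ref{prop:alias}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:svd}]
Take $h_k(\bs) = \blam(\bx'_k)^T \bm{Q} \bs$ in Proposition \ref{prop:main}.
Then $\hat{f}(\bx'_k) - h_k = \bm{w}^T \by$, where $\bm{w}$ is a column of
$(\bm{I} - \bm{Q} \bm{Q}^T) \bm{\Lambda}$, and $\bm{w}^T \bS \bm{w} \leq
\norm[2]{\bS} \, \sigma_{r+1}(\bm{\Lambda})^2$.
\end{proof}

\section{Proofs for Section \ref{sec:sharp}}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $N = 2R$ for nodes of the first kind and $N = 2R - 2$ for the second, so
that $N \geq R$. The Chebyshev polynomial $\cos(N \arccos x)$ takes a constant
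value $\sigma \in \{-1, 1\}$ on the nodes. The polynomial
\begin{equation*}
  g(x) = 1 - \sigma \cos(N \arccos x)
\end{equation*}
therefore vanishes on the nodes and equals $2$ at some $x' \in [-1,1]$, which we
take as the prediction point.

We first build a kernel containing $g$. Choose a smooth even function $G$,
supported in $1 \leq |t| \leq 8$, with $G(3 - x) = g(x)$ and $G(6 + x) = -g(x)$
for $x \in [-1,1]$. Let $K_0(t) = e^{-|t|} (\psi * \psi)(t)$, where $\psi$ is
real, smooth, even, and supported in $[-1/2, 1/2]$, with $\int \psi^2 = 1$. Then
$K_0$ is supported in $[-1,1]$ and smooth away from the origin, and $K_0(0) =
1$. Its Fourier transform satisfies
\begin{equation*}
  \widehat{K}_0(\omega)
  = \frac{1}{\pi} \int \frac{\widehat{\psi}(u)^2}{1 + (\omega - u)^2} \,
  \mathrm{d}u
  \geq \frac{c}{1 + \omega^2}
\end{equation*}
for some $c > 0$, since $1 + (\omega - u)^2 \leq 2 (1 + \omega^2)(1 + u^2)$. The
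transform of $G$ is real and decays rapidly. Hence $M K_0 + G$ has a positive
integrable Fourier transform for all large $M$, and
\begin{equation*}
  K = a + M K_0 + G,
  \qquad a = (\kappa_0 - 1) b / 2,
  \qquad b = M + 1,
\end{equation*}
is a covariance function that is smooth away from the origin.

Take $\tau^2 = 1$, $x_1 = 3$, and $x_2 = -6$. With $\bm{1} = (1,1)^T$ and
$\bm{v} = (1,-1)^T$,
\begin{equation*}
  \bS = a \bm{1} \bm{1}^T + b \bm{I},
  \qquad
  \bm{c}(x) = a \bm{1} + g(x) \bm{v} \quad (x \in [-1,1]).
\end{equation*}
Thus $\kappa(\bS) = \kappa_0$, $\norm[2]{\bS^{-1}} = 1/b$, and $\eps_R = 1$, so
(\ref{eq:delta}) reads $\delta^2 = 2\gamma/b$. Since $g$ vanishes on the nodes,
$\bs$ is a nonzero multiple of $\bm{1}^T \by$ if $a > 0$ and is empty if $a =
0$. Moreover,
\begin{equation*}
  \hat{f}(x') = \frac{a}{2a + b} \, \bm{1}^T \by + \frac{2}{b} \, \bm{v}^T \by,
\end{equation*}
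and $\bm{v}^T \by$ is independent of $\bm{1}^T \by$. The discarded part is
therefore $d = 2 \bm{v}^T \by / b$, and the conditional variance increases by
$\E d^2 = 8/b$. For $\by = t \bm{v}$ with $t \neq 0$, put $q = \by^T \bS^{-1}
\by = 2t^2/b$. Then $d^2 = (8/b) q$. So (\ref{eq:mean}) and (\ref{eq:var}) are
equalities for $\gamma = 4$ and fail for $\gamma < 4$.

For the divergence, the exact conditional variance is
\begin{equation*}
  W = a + M - \frac{2a^2}{2a + b} - \frac{8}{b} \geq M - \frac{8}{b}.
\end{equation*}
With $z = W/(W + 8/b)$, the divergence between the two univariate normal
distributions is
\begin{equation*}
  \frac{z - 1 - \log z}{2} + \frac{d^2}{2 (W + 8/b)} \geq \frac{4 z q}{b W}.
\end{equation*}
The right side of (\ref{eq:kl}) equals $\gamma (1 + q)/(bW)$. Taking first $M$
and then $t$ large makes $z$ and $q/(1+q)$ as close to one as we like. Then $4 z
q > \gamma (1 + q)$, and (\ref{eq:kl}) fails as well.
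\end{proof}

\end{document}
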